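# $\mathcal P^2$ & No Further: Limits of Expansion Moves for Higher Order Metric Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\alpha$-expansion algorithm accepts any metric on the labels as a pairwise potential. We ask how much of this generality survives in larger cliques. Call a potential *expandable* if all its expansion move energies are submodular. Suppose that on two-label configurations such a potential equals the distance between the labels, times a factor depending only on how the clique is split. We give a metric on ten labels for which the potential must then be a weighted sum of pairwise distances, whatever the clique size.

We deduce that, in the worst case over finite metrics, expandable potentials approximate a continuous, degree one homogeneous function of the distances no better than pairwise sums do. For the largest distance in a clique of size $n$ the best factor is exactly $n/2$. For the $\ell_p$ norm of the distances it is exactly $(n/2)^{1-1/p}$. All these targets have submodular swap moves. For the largest distance we also prove a lower bound in terms of the number of labels.

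## I. INTRODUCTION

Boykov *et al.* [2] showed that optimal expansion moves can be computed whenever the pairwise potentials are metrics. Kohli *et al.* [11] studied cliques of size $n$ with potentials $f(\oplus_{i,j}\,\phi(x_i,x_j))$. For swap moves they allow $\oplus=\sum$, any semi-metric $\phi$ and any concave non-decreasing $f$. For expansion moves they obtain two families. The first allows any metric, but is a sum of pairwise terms. The second, the $\mathcal P^n$ Potts model, uses $\oplus=\max$ and is truly of higher order, but cannot tell similar labels from dissimilar ones.

It is natural to want both properties. For instance, we would like a potential close to $\max_{i,j}d(x_i,x_j)$, for an arbitrary metric $d$, whose optimal expansion moves can still be computed. We determine exactly how close it is possible to come in the worst case.

**Higher order metric potentials:** Our lower bounds assume no formula or symmetry for the expandable potential. They hold whether its moves are computed by graph cuts or by general submodular minimization.

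- For one metric on ten labels, every expandable potential whose two-label costs are proportional to distance is pairwise (Theorem 1).
- Bounds that scale linearly with the distances can be met by expandable potentials on all finite metrics only if a pairwise sum meets them (Theorem 2, stated for rational distances). This gives the exact factor $n/2$ for the maximum.
- With at most $k$ labels, the worst-case factor for the maximum is $\Omega(\min\{n^\theta,(\log k)^{c(1-\theta)}\})$ for every $\theta\in[1/2,1)$, where $c>0$ is absolute (Theorem 3).

**Earlier work:** Further expandable potentials have been found since [11]. They include robust $\mathcal P^n$ potentials [12], label costs [6], and sums of submodular functions of the label classes [9]. None of these involves a general metric. Dokania and Kumar [8] handle general metrics through random hierarchies, with a guarantee that weakens as the number of labels grows. Bryant and Tupper [3], [4] study extensions of metrics to sets of points, including submodular extensions. These depend only on which labels occur, whereas our potentials may also depend on where and how often they occur.

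The closest negative statement is Theorem 2 of [11], which asserts that $f$ must be linear when $\oplus=\sum$. It concerns one formula and does not address approximation. It also cannot hold for each metric separately, since the $\mathcal P^n$ Potts potential $\min\{1,\sum_{i<j}[x_i\ne x_j]\}$ has that form. Živný *et al.* [17] separate submodular functions from graph cuts, which places no limit on submodular moves. We know of no earlier approximation lower bound against all expandable potentials for these targets.

**Organization of the Paper:** Section II fixes the notation. Section III proves the ten-label theorem and section IV derives the exact factors. Section V bounds the number of labels needed. Section VI discusses the scope of the results.

## II. PRELIMINARIES

Let $\mathcal L$ be a finite label set with a metric $d$, and let $[n]=\{1,\dots,n\}$ with $n\ge2$. A potential is a function $\psi:\mathcal L^n\to\mathbb R$.

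### A. Expansion Moves

Write $\mathbf x^{S\to\alpha}$ for the result of giving label $\alpha$ to the variables in $S\subseteq[n]$. We call $\psi$ *expandable* if $S\mapsto\psi(\mathbf x^{S\to\alpha})$ is submodular for all $\mathbf x$ and $\alpha$. Equivalently, as in [11],

$$\psi(a,b,\mathbf y)+\psi(\alpha,\alpha,\mathbf y)\le\psi(\alpha,b,\mathbf y)+\psi(a,\alpha,\mathbf y)\tag{1}$$

for all labels. Here the two displayed arguments may occupy any two positions, and $\mathbf y$ labels the rest.

Expandability is preserved by non-negative combinations and pointwise limits. Directly from the definition, it is also preserved by two substitutions.

*Relabelling:* For any $\iota:\mathcal L'\to\mathcal L$, replace $\psi$ by $\mathbf x\mapsto\psi(\iota\mathbf x)$, where $\iota$ acts on each coordinate.

*Merging:* For any $\pi:[n]\to[r]$, replace $\psi$ by $(u_1,\dots,u_r)\mapsto\psi(u_{\pi(1)},\dots,u_{\pi(n)})$.

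The segmentation energies of [11] combine clique potentials with unary and pairwise Potts terms. For energies with these three kinds of terms, expandability is necessary for tractable moves unless P = NP. This is the argument of Kolmogorov and Zabih [13], adapted to moves.

*Lemma 1:* Fix a rational potential $\psi$ that is not expandable. Finding an optimal expansion move is NP-hard for energies made of copies of $\psi$, unary terms and non-negatively weighted pairwise Potts terms. The proof is in the Appendix.

### B. Pairwise and Proportional Potentials

Let $D(\mathbf x)=(d(x_i,x_j))_{i<j}$, a pseudometric on $[n]$. For a set $S$, let $\delta_S(i,j)=1$ if $S$ contains exactly one of $i,j$, and $0$ otherwise. A potential is *pairwise* if

$$\psi(\mathbf x)=w\cdot D(\mathbf x)=\sum_{i<j}w_{ij}\,d(x_i,x_j),\qquad w_{ij}=w_{ji}\ge0 .$$

A label $\alpha$ is *between* $a$ and $b$ if $d(a,\alpha)+d(\alpha,b)=d(a,b)$. Three labels are *collinear* if one is between the other two. Pairwise potentials satisfy (1), with equality whenever $\alpha$ is between $a$ and $b$.

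Let $\langle a,b\rangle_S$ be the configuration with $a$ on $S$ and $b$ elsewhere. A potential is *proportional*, with *profile* $g$, if

$$\psi(\langle a,b\rangle_S)=g(S)\,d(a,b)\qquad\text{for all }a,b\in\mathcal L,\ S\subseteq[n].\tag{2}$$

This imposes no condition on configurations with three or more labels. We abbreviate $g(\{i\})$ to $g_i$, $g(\{i,j\})$ to $g_{ij}$, and so on.

When $|\mathcal L|\ge2$, a profile satisfies $g(\emptyset)=0$ and $g(S)=g([n]\setminus S)$. If $\psi$ is expandable then $g$ is submodular, as we see by expanding $a$ from the constant labelling $b$. A pairwise potential has the profile $g(S)=w\cdot\delta_S$, which determines its weights:

$$w_{ij}=\tfrac12(g_i+g_j-g_{ij}).\tag{3}$$

Some metrics admit many other profiles. Suppose that $d=\sum_{A\in\mathcal A}\lambda_A\delta_A$ for sets $A\subseteq\mathcal L$ and weights $\lambda_A>0$, i.e. that $d$ is an $\ell_1$ metric. Let $g$ be any symmetric submodular function with $g(\emptyset)=0$. Then

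$$\psi_g(\mathbf x)=\sum_{A\in\mathcal A}\lambda_A\,g(\{i:x_i\in A\})\tag{4}$$

has profile $g$. It is expandable because each term has a move energy of the form $g(U\cup S)$ or $g(U\setminus S)$, as in [9].

## III. CHARACTERIZING PROPORTIONAL POTENTIALS

### A. The Label Metric

Let $G$ be a connected bipartite graph with shortest path metric $d_G$. Choose an integer $R$ that exceeds its diameter and is at least half the perimeter of every triple of vertices. The *double* of $G$ has labels $u^+,u^-$ for each vertex $u$, with

$$d(u^\pm,v^\pm)=d_G(u,v),\qquad d(u^+,v^-)=R-d_G(u,v).$$

This is the antipodal extension of [7], and the conditions on $R$ make it a metric. We use two properties.

- **(A)** Every label is between $u^+$ and $u^-$, for every $u$.
- **(B)** The ends of an edge, in either copy of $G$, are collinear with every label.

Property (B) holds because $G$ is bipartite, so the distances from any label to the two ends differ by exactly one.

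*Theorem 1:* Suppose that $G$ has five vertices whose distances are a positive multiple of those in $K_{2,3}$. On a double of $G$, every expandable proportional potential, of any clique size, is pairwise.

Taking $G=K_{2,3}$ and $R=3$ gives a metric on ten labels with distances $1$, $2$ and $3$. We denote it by $X_{10}$.

### B. Configurations with Repeated Labels

We first show that a potential is determined by the configurations in which some label repeats.

*Lemma 2:* Let $n\ge3$. Suppose that $\mu:\mathcal L^n\to\mathbb R$ vanishes whenever two arguments are equal, and satisfies (1) whenever $\alpha$ is between $a$ and $b$.

(a) For any metric, $\mu$ vanishes whenever three arguments are collinear.

(b) On a double, $\mu$ vanishes everywhere.

*Proof:* For $\alpha$ between $a$ and $b$, the hypotheses give

$$\mu(a,b,\mathbf y)\le\mu(\alpha,b,\mathbf y)+\mu(a,\alpha,\mathbf y).\tag{5}$$

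The hypotheses are unchanged when the positions are permuted, so we may choose convenient positions.

(a) Let $b$ be between $a$ and $e$. Apply (5) with $\alpha=b$, first in positions 1 and 3, then in positions 1 and 2:

$$\mu(a,b,e,\mathbf y)\le\mu(b,b,e,\mathbf y)+\mu(a,b,b,\mathbf y)=0,$$

$$0=\mu(a,e,e,\mathbf y)\le\mu(b,e,e,\mathbf y)+\mu(a,b,e,\mathbf y)=\mu(a,b,e,\mathbf y).$$

(b) Any configuration has two labels, say $x_1$ and $x_2$, in the same copy of $G$. Join them by a shortest path $z_0,\dots,z_r$ in that copy. Repeated use of (5) gives

$$\mu(x_1,x_2,\mathbf y)\le\sum_{t=1}^r\mu(z_{t-1},z_t,\mathbf y).$$

Each summand is zero by (B) and part (a). Hence $\mu\le0$ everywhere.

Now let $\bar x_2$ be the copy of $x_2$ with the opposite sign. By (A), both $x_1$ and $x_3$ are between $\bar x_2$ and $x_2$. Part (a), inequality (5) and $\mu\le0$ give

$$0=\mu(\bar x_2,x_2,\mathbf y)\le\mu(x_1,x_2,\mathbf y)+\mu(\bar x_2,x_1,\mathbf y)\le\mu(x_1,x_2,\mathbf y).$$

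Thus $\mu=0$. ∎

### C. Proof of Theorem 1

Let $\psi$ be expandable with profile $g$. Define $w$ by (3). Since $g$ is submodular, $w\ge0$. The case $n=2$ is immediate from (2).

**Step 1: It suffices to identify the profile.** Let $n\ge3$. Suppose that the theorem holds for $n-1$ and that $g(S)=w\cdot\delta_S$ for all $S$. Merge any two variables in both $\psi$ and $w\cdot D$. The results are expandable and have the same profile. They are therefore pairwise, and equal by (3).

So $\mu=\psi-w\cdot D$ vanishes whenever two arguments are equal. It satisfies (1) for $\alpha$ between $a$ and $b$, since $w\cdot D$ does so with equality. Lemma 2(b) gives $\psi=w\cdot D$.

For $n=3$, symmetry of $g$ gives $w_{12}+w_{13}=g_1$, and likewise for $g_2$ and $g_3$. Hence $g(S)=w\cdot\delta_S$, and the theorem holds for $n=3$.

**Step 2: An identity for four variables.** Let $n=4$. We claim that

$$g_1+g_2+g_3+g_4=g_{12}+g_{13}+g_{14}.\tag{6}$$

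Let $\mathcal L'$ be any set of labels on which $d=\sum_{A\in\mathcal A}\lambda_A\delta_A$, and define $\psi_g$ on $\mathcal L'$ by (4). Merging two variables of $\psi$ gives a pairwise potential $w'\cdot D$, by the case $n=3$. Its profile is $S\mapsto w'\cdot\delta_S$, so the same merging turns (4) into $w'\cdot D$ as well. Thus $\psi=\psi_g$ whenever two arguments are equal.

If $\alpha$ is between $a$ and $b$, no $A\in\mathcal A$ separates $\alpha$ from both of them. Each term of (4) then satisfies (1) with equality. Lemma 2(a), applied to $\psi-\psi_g$ on $\mathcal L'$, shows that $\psi=\psi_g$ whenever three arguments are collinear.

Let $\{a,b\}$ and $\{c_1,c_2,c_3\}$ be the two sides of the copy of $K_{2,3}$. We measure distances and values of $\psi$ in units of its edge length. On three kinds of subsets, $d$ has a simple decomposition:

- on $\{a,c_1,c_2,c_3\}$ and on $\{b,c_1,c_2,c_3\}$, it is $\delta_{\{c_1\}}+\delta_{\{c_2\}}+\delta_{\{c_3\}}$;
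- on $\{a,b,c_i,c_j\}$, it is $\delta_{\{a,c_i\}}+\delta_{\{a,c_j\}}$;
- on $\{a,b,c_i\}$, it is $\delta_{\{a\}}+\delta_{\{b\}}$.

Each configuration below has a repeated label or a collinear triple, so (4) gives its value.

| $\mathbf x$ | $\psi(\mathbf x)$ | $\mathbf x$ | $\psi(\mathbf x)$ |
|---|---|---|---|
| $(c_1,c_2,b,c_3)$ | $g_1+g_2+g_4$ | $(a,b,c_2,c_3)$ | $g_{13}+g_{14}$ |
| $(a,a,b,c_3)$ | $g_{12}+g_3$ | $(c_1,c_1,c_2,c_3)$ | $g_{12}+g_3+g_4$ |
| $(a,c_2,b,c_3)$ | $g_{12}+g_{14}$ | $(c_1,b,c_2,c_3)$ | $g_1+g_3+g_4$ |
| $(c_1,a,b,c_3)$ | $g_{12}+g_{13}$ | $(a,c_1,c_2,c_3)$ | $g_2+g_3+g_4$ |

Here we used $g_{24}=g_{13}$. In each half of the table, (1) says that the first two values sum to at most the last two. The left half gives "$\le$" in (6), and the right half gives "$\ge$".

**Step 3: Any number of variables.** Let $A,B,C\subseteq[n]$ be disjoint. Merge the variables into these three blocks and the remainder. By (6) and symmetry,

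$$g(A\cup B\cup C)=g(A\cup B)+g(A\cup C)+g(B\cup C)-g(A)-g(B)-g(C).\tag{7}$$

This identity is known to characterize cut functions among symmetric submodular functions vanishing at $\emptyset$ (cf. [5]). We give the short argument.

Equation (7) determines $g$ from its values on sets of size at most two. The function

$$S\mapsto\sum_{i\in S}g_i-2\sum_{i<j,\ i,j\in S}w_{ij}$$

satisfies (7) and agrees with $g$ on those sets, so it equals $g$. Since $g([n])-g([n]\setminus\{i\})=-g_i$, we get $g_i=\sum_{j\ne i}w_{ij}$. Substituting gives $g(S)=w\cdot\delta_S$. Step 1 and induction on $n$ complete the proof. ∎

## IV. APPROXIMATING $\mathcal P^n$ POTENTIALS

An approximation need not be proportional. We now show that, on a suitable larger label set, averaging makes it nearly so while preserving the approximation factor.

### A. Scaled Copies of a Metric

Let $X$ be a metric space with $m\ge2$ points, integer distances and diameter $\Delta$. The Fréchet map $\varphi(a)=(d(a,e))_{e\in X}$ embeds it isometrically in $(\mathbb Z^m,\|\cdot\|_\infty)$. Let $Q$ be the set of ordered pairs of distinct points of $X$. For $q=(a,b)\in Q$ and for a word $\mathbf q\in Q^J$, put

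$$v_q=\varphi(b)-\varphi(a),\qquad v_{\mathbf q}=v_{q_1}\otimes\cdots\otimes v_{q_J}.$$

Our larger label set is the torus

$$Y_J=(\mathbb Z/2\Delta^J\mathbb Z)^{m^J}.$$

Its metric is the largest cyclic distance in any coordinate. For $\mathbf q\in Q^J$, $i\in[J]$ and $z\in Y_J$, define $\iota:X\to Y_J$ and a positive integer $s$ by

$$\iota(a)=z+v_{q_1}\otimes\cdots\otimes v_{q_{i-1}}\otimes\varphi(a)\otimes v_{q_{i+1}}\otimes\cdots\otimes v_{q_J},\qquad s=\prod_{j\ne i}\|v_{q_j}\|_\infty .\tag{8}$$

Write $\mathbf q[i\leftarrow q]$ for the word with its $i$th letter replaced by $q$. For $a\ne b$ we have $\iota b-\iota a=v_{\mathbf q[i\leftarrow(a,b)]}$. The supremum norm is multiplicative under tensor products, and this vector has norm at most $\Delta^J$, which is half the modulus. Hence

$$d(\iota a,\iota b)=s\,d(a,b).\tag{9}$$

For a function $h$ on ordered pairs of distinct points of $Y_J$, let $\bar h(\mathbf q)=\mathbb E_z\,h(z,z+v_{\mathbf q})$, with $z$ uniform. Since $\iota a$ is uniform when $z$ is,

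$$\mathbb E_z\,h(\iota a,\iota b)=\bar h(\mathbf q[i\leftarrow(a,b)]).\tag{10}$$

*Lemma 3:* Let $\mathbf q,i,z$ be independent and uniform, and let $|h|\le B$. For every $(a,b)\in Q$,

$$\big|\mathbb E\,h(\iota a,\iota b)-\mathbb E\,\bar h(\mathbf q)\big|\le B\sqrt{|Q|/J}.$$

*Proof:* Let $N$ count the occurrences of $(a,b)$ in a word. The law of $\mathbf q[i\leftarrow(a,b)]$ has density $|Q|N/J$ with respect to the uniform law. Under the uniform law this density has mean $1$ and variance at most $|Q|/J$. Now use (10) and the Cauchy–Schwarz inequality. ∎

Hiding one prescribed letter in a random word is a familiar device from Hales–Jewett theory [16]. The lemma plays the part that Ramsey arguments play for bi-Lipschitz maps [15].

### B. Reduction to Pairwise Potentials

*Theorem 2:* Let $\mathcal D$ be a set of rational pseudometrics on $[n]$ that contains every $\delta_S$ and is closed under multiplication by positive rationals. Let $F,F':\mathcal D\to\mathbb R$ satisfy $F(sD)=sF(D)$ and $F'(sD)=sF'(D)$ for rational $s>0$. The following are equivalent.

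(i) Every finite metric space has an expandable potential $\psi$ such that $F(D(\mathbf x))\le\psi(\mathbf x)\le F'(D(\mathbf x))$ whenever $D(\mathbf x)\in\mathcal D$.

(ii) Some $w\ge0$ satisfies $F(D)\le w\cdot D\le F'(D)$ for all $D\in\mathcal D$.

*Proof:* Pairwise potentials are expandable, so (ii) implies (i).

Assume (i). The constraints in (ii) are closed, and those for $\delta_{\{1\}},\dots,\delta_{\{n\}}$ confine $w$ to a compact set. It therefore suffices to satisfy any finite list of them, say for $D_1,\dots,D_r$. After scaling, these pseudometrics are integral.

We first build a label set to which Theorem 1 applies. Let $\ell=\max\{n,5\}$, and let the integer $M\ge2$ bound the entries of all the $D_j$. The vertices of $G$ are the points of $\{0,\dots,2M\}^\ell$ whose coordinates all have the same parity. Two vertices are adjacent if they differ by $\pm1$ in every coordinate.

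This graph is bipartite. Its metric is the $\ell_\infty$ distance, because all coordinate differences have the same parity and spare steps can be spent going back and forth. The Fréchet map places in $G$ a configuration with distances $2D_j$ for each $j$, and also a copy of $K_{2,3}$ scaled by two. Let $X$ be a double of $G$.

For each $J$, take the potential $\psi_J$ that (i) provides on $Y_J$. On $X$, define

$$\chi_J(\mathbf x)=\mathbb E_{\mathbf q,i,z}\big[\psi_J(\iota\mathbf x)/s\big].$$

This potential is expandable. By (9) and homogeneity it obeys the bounds in (i). In particular it vanishes on constant configurations, since $F(0)=F'(0)=0$.

The sequence $\chi_J$ is bounded. Indeed, submodularity on the sets $\{j\}$ and $[n]\setminus\{j\}$ gives

$$\chi_J(\mathbf x)-\chi_J(\mathbf x^{\{j\}\to\alpha})\le\chi_J(\langle x_j,\alpha\rangle_{\{j\}})\le F'(\delta_{\{j\}})\,d(x_j,\alpha).$$

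The same bound holds with the two configurations exchanged, and any configuration becomes constant after at most $n$ such changes. A subsequence therefore converges to an expandable $\chi$ that obeys the bounds in (i).

Fix $S$ and apply Lemma 3 to $h(u,u')=\psi_J(\langle u,u'\rangle_S)/d(u,u')$. This function lies between $F(\delta_S)$ and $F'(\delta_S)$, independently of $J$. By (9),

$$\chi_J(\langle a,b\rangle_S)/d(a,b)=\mathbb E\,h(\iota a,\iota b).$$

These ratios thus differ by $O(J^{-1/2})$ as $(a,b)$ ranges over $Q$. So $\chi$ is proportional, and Theorem 1 gives $\chi=w\cdot D$ with $w\ge0$. Evaluating $\chi$ on the configurations with distances $2D_j$ yields the required constraints. ∎

Rational pseudometrics are dense among all pseudometrics on $[n]$. For continuous homogeneous $F$ and $F'$, the equivalence therefore holds for all real distances. Taking $F=F'$ gives a counterpart of Theorem 2 of [11] that assumes no formula: *a continuous, degree one homogeneous function of $D(\mathbf x)$ is expandable for every finite metric if and only if it is pairwise.*

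### C. Exact Approximation Factors

For $1\le p\le\infty$, let $T_p(\mathbf x)=\|D(\mathbf x)\|_p$. For finite $p$ this is the potential of [11] with $\oplus=\sum$, $\phi=d^p$ and $f(t)=t^{1/p}$. Its swap moves are submodular by Theorem 1 of that paper. Letting $p\to\infty$ gives the same for $T_\infty=\max_{i,j}d(x_i,x_j)$.

*Corollary 1:* The least $K$ such that every finite metric has an expandable $\psi$ with $T_p\le\psi\le KT_p$ is

$$K=(n/2)^{1-1/p}.$$

*Proof:* If $K$ is feasible, Theorem 2 gives $w\ge0$ with $\|D\|_p\le w\cdot D\le K\|D\|_p$ for every rational pseudometric $D$. Let $\mathbf 1$ have all distances equal to one. Since $\sum_i\delta_{\{i\}}=2\cdot\mathbf 1$,

$$K\binom n2^{1/p}\ge w\cdot\mathbf 1=\frac12\sum_iw\cdot\delta_{\{i\}}\ge\frac n2\,(n-1)^{1/p}.$$

This is the lower bound.

For the upper bound, apply the triangle inequality to a farthest pair and each of the other $n-2$ points. This gives $\|D\|_1\ge(n-1)\|D\|_\infty$. Combining it with $\|D\|_p\le\|D\|_1^{1/p}\|D\|_\infty^{1-1/p}$ and Hölder's inequality,

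$$\|D\|_p\le\frac{\|D\|_1}{(n-1)^{1-1/p}}\le(n/2)^{1-1/p}\,\|D\|_p .$$

The middle expression is pairwise. ∎

The same lower bound holds for the truncated potential $\min\{T_p,M\}$ with $M>0$, since the metric can be scaled until the truncation is inactive.

For the maximum, a factor linear in $n$ is needed even if we care only about configurations with two labels. Call $\psi$ *$K$-accurate on pairs* if it vanishes on constant configurations and

$$d(a,b)\le\psi(\langle a,b\rangle_S)\le K\,d(a,b)\qquad\text{for all }a,b\text{ and }\emptyset\ne S\ne[n].$$

*Corollary 2:* The least $K$ such that every finite metric has an expandable potential that is $K$-accurate on pairs is $\lfloor n^2/4\rfloor/(n-1)$.

*Proof:* Apply Theorem 2 with $\mathcal D$ the positive rational multiples of the $\delta_S$. The singleton constraints give $w\cdot\mathbf 1\ge n/2$. Averaging $w\cdot\delta_S\le K$ over the sets of size $\lfloor n/2\rfloor$ gives

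$$K\ge\frac n2\,\lfloor n^2/4\rfloor\Big/\binom n2 .$$

The weights $w_{ij}=1/(n-1)$ attain this value. ∎

## V. THE NUMBER OF LABELS

The compactness argument gives no bound on the number of labels. Some growth is necessary, as the following known construction shows (cf. [3], [10]).

Bourgain's theorem [1], [14] provides, for every metric on $k\ge2$ points, a random 1-Lipschitz real function $h$ with $\mathbb E|h(a)-h(b)|\ge d(a,b)/(C\log k)$, where $C$ is absolute. The potential

$$C\log k\cdot\mathbb E\big[\max_ih(x_i)-\min_ih(x_i)\big]$$

lies between $T_\infty$ and $C\log k\cdot T_\infty$. It is expandable, being an integral of $\mathcal P^n$ Potts potentials relabelled by the maps $a\mapsto[h(a)>t]$.

The factor for $T_\infty$ is thus $O(\min\{n,\log k\})$, and a factor linear in $n$ requires exponentially many labels. The next theorem matches this upper bound up to a fixed power.

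*Theorem 3:* There is an absolute constant $c>0$ with the following property. For all $n\ge4$, $k\ge3$ and $\theta\in[1/2,1)$, there is a metric on at most $k$ labels on which every expandable potential that is $K$-accurate on pairs has

$$K\ge c\,\min\big\{n^\theta,\ (\ln k)^{c(1-\theta)}\big\}.$$

*Proof:* Build $Y_J$ from $X_{10}$, with $J=\lfloor\log_{20}\ln k\rfloor$. For $J\ge1$ we have $\ln|Y_J|=10^J\ln(2\cdot3^J)\le20^J\le\ln k$. If $J=0$, then $\ln k<20$, and the trivial bound $K\ge1$ on two labels suffices for small $c$. So assume $J\ge1$. Let $\psi$ be expandable and $K$-accurate on pairs on $Y_J$, and put $\varepsilon=1-\theta$.

**Step 1: A linear inequality on $X_{10}$.** Consider the expandable potentials $\chi$ of four variables on $X_{10}$ that vanish on constant configurations. To each, associate the vector

$$u_{S,q}=\chi(\langle a,b\rangle_S)/d(a,b),\qquad\emptyset\ne S\subseteq\{1,2,3\},\quad q=(a,b)\in Q.$$

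These vectors form a linear image of a polyhedral cone, hence a cone $\{u:Au\ge0\}$. If such a vector has the form $u_{S,q}=g_S$, then $\chi$ is proportional. By (7), the linear form

$$\tau(g)=g_1+g_2+g_3+g_{123}-g_{12}-g_{13}-g_{23}$$

then vanishes.

By Farkas' lemma, $-\tau$ is a non-negative combination of the rows of $A$ after the substitution $u_{S,q}=g_S$. Let $\gamma$ be the same combination before the substitution. Then

$$\sum_{S,q}\gamma_{S,q}u_{S,q}\ge0\ \text{ on the cone},\qquad\sum_{S,q}\gamma_{S,q}g_S=-\tau(g)\ \text{ for all }g\in\mathbb R^7.\tag{11}$$

The number $\Gamma=\sum|\gamma_{S,q}|\ge7$ is an absolute constant.

Now take $g_S=|S|^\theta\in[1,3]$. Then $\tau=3+3^\theta-3\cdot2^\theta\le3$ is a third difference of $t^\theta$. By the mean value theorem for differences, $\tau=\theta(1-\theta)(2-\theta)\xi^{\theta-3}$ for some $\xi\in(0,3)$. Hence $\tau\ge\varepsilon/54$. Put

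$$\eta=\frac{\tau}{6\Gamma}\le1,\qquad\beta_q=\sum_S\big(\gamma_{S,q}+\eta|\gamma_{S,q}|\big)|S|^\theta .$$

For any $u$ in the cone and any positive numbers $\omega_q$, (11) gives

$$|S|^\theta\omega_q\le u_{S,q}\le(1+\eta)|S|^\theta\omega_q\ \text{ for all }S,q\quad\Longrightarrow\quad\sum_q\beta_q\omega_q\ge0.\tag{12}$$

Let $\beta_q^+,\beta_q^-\ge0$ be the positive and negative parts of $\beta_q$, and let $B^\pm=\sum_q\beta_q^\pm$. We have $\sum_q\beta_q\le-\tau+3\eta\Gamma=-\tau/2$. Therefore

$$B^-\ge B^++\tau/2,\qquad B^+\le6\Gamma.\tag{13}$$

**Step 2: From $n$ variables to four.** For $t\in(0,1/3]$, choose $\pi_t:[n]\to[4]$ by sending each variable independently to $1,2,3,4$ with probabilities $t,t,t,1-3t$. Let $\kappa(t)=1-t^n-(1-t)^n$, and define

$$Z=\int_0^{1/3}\kappa(t)\,\frac{dt}{t^{1+\theta}},\qquad\chi(y_1,\dots,y_4)=\frac1Z\int_0^{1/3}\mathbb E\,\psi(y_{\pi_t(1)},\dots,y_{\pi_t(n)})\,\frac{dt}{t^{1+\theta}}.$$

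Both $\kappa$ and the expectation are polynomials in $t$ that vanish at zero, so the integrals converge. The potential $\chi$ is expandable on $Y_J$ and vanishes on constant configurations. For $t\le1/n$ we have $\kappa(t)\ge nt(1-t)^{n-1}\ge nt/e$. Hence

$$Z\ge n^\theta/(e\varepsilon).\tag{14}$$

Fix distinct $a,b\in Y_J$. Let $H(t)=\mathbb E\,\psi(\langle a,b\rangle_U)$, where $U$ contains each variable independently with probability $t\in[0,1]$. Accuracy on pairs gives $\kappa(t)d(a,b)\le H(t)\le K\kappa(t)d(a,b)$. Consequently

$$\omega(a,b):=\frac1{Z\,d(a,b)}\int_0^{1/3}H(t)\,\frac{dt}{t^{1+\theta}}\in[1,K].$$

For non-empty $S\subseteq\{1,2,3\}$ with $r=|S|$, a change of variable gives

$$\chi(\langle a,b\rangle_S)=\frac1Z\int_0^{1/3}H(rt)\,\frac{dt}{t^{1+\theta}}=\frac{r^\theta}Z\int_0^{r/3}H(t)\,\frac{dt}{t^{1+\theta}}.$$

The part of the last integral beyond $1/3$ lies between $0$ and $2Kd(a,b)$. As $\omega\ge1$,

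$$r^\theta\omega(a,b)\le\frac{\chi(\langle a,b\rangle_S)}{d(a,b)}\le\Big(1+\frac{2K}Z\Big)r^\theta\omega(a,b).\tag{15}$$

If $2K/Z>\eta$, then (14) and $\tau\ge\varepsilon/54$ give $K\ge n^\theta/(648e\Gamma)$, and we are done. Assume from now on that $2K/Z\le\eta$.

**Step 3: Amplification.** For each map $\iota$ in (8), the potential $\chi(\iota\,\cdot)/s$ is expandable on $X_{10}$ and vanishes on constant configurations. By (9) and (15), it satisfies the premise of (12) with $\omega_{(a,b)}=\omega(\iota a,\iota b)$. Average the conclusion over $z$ and use (10). For every word $\mathbf q$ and position $i$, we obtain

$$\sum_{q\in Q}\beta_q^-\,\bar\omega(\mathbf q[i\leftarrow q])\le\sum_{q\in Q}\beta_q^+\,\bar\omega(\mathbf q[i\leftarrow q]).$$

Apply this in positions $1,\dots,J$ in turn, each time summing over the other letters with their non-negative weights. Since $1\le\bar\omega\le K$,

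$$(B^-)^J\le\sum_{\mathbf q}\bar\omega(\mathbf q)\prod_j\beta^-_{q_j}\le\sum_{\mathbf q}\bar\omega(\mathbf q)\prod_j\beta^+_{q_j}\le K(B^+)^J.$$

As $B^->0$, this forces $B^+>0$. By (13),

$$K\ge\Big(1+\frac\tau{12\Gamma}\Big)^J\ge\Big(1+\frac\varepsilon{648\Gamma}\Big)^J\ge\frac12(\ln k)^{\varepsilon/(1296\,\Gamma\ln20)}.$$

This proves the theorem. ∎

For fixed $\theta$, a factor $\Omega(n^\theta)$ is therefore needed on some metric with $\log k=n^{O(1)}$. Taking $\theta=1-1/\ln n$ for $n\ge8$, a factor $\Omega(n)$ is needed on some metric with $\log k=n^{O(\log n)}$.

## VI. CONCLUSIONS

The expansion results of [11] offer either arbitrary metrics or higher order interactions. For costs that scale linearly with distance, this choice is forced. In the worst case over metrics, no expandable potential approximates the maximum distance better than the scaled sum of all pairwise distances, although swap moves handle the maximum exactly.

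The bounds concern replacing a clique potential by one fixed potential on the same variables. They do not apply to surrogates rebuilt at every move, or to moves on additional multi-label variables. Nor do they bound the approximability of the minimum energy. Particular metrics can behave much better, as (4) shows for $\ell_1$ metrics. We leave open whether the worst-case factor for the maximum with $k$ labels is $\Theta(\min\{n,\log k\})$.

## APPENDIX I
### PROOF OF LEMMA 1

Choose a violation of (1). Its labels satisfy $a\ne\alpha$ and $b\ne\alpha$, since otherwise (1) is an equality. Given a graph $(V,E)$, create for each $v\in V$ two variables with current labels $a$ and $b$. Denote their binary move variables by $t_v$ and $t'_v$, where the value $1$ means switching to $\alpha$.

The move energy of a Potts term on these two variables has a negative coefficient of $t_vt'_v$. With unary terms it becomes a positive multiple of $[t_v\ne t'_v]$, up to a constant. A large weight therefore enforces $t_v=t'_v$.

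For each edge $uv\in E$, place a copy of $\psi$ on the first variable of $u$, the second variable of $v$, and fresh variables held at $\mathbf y$ by large unary terms. As (1) is violated, its move energy is $\sigma t_ut'_v$ plus affine terms, for a fixed $\sigma>0$. Further unary terms make the total move energy, up to a constant,

$$\sigma\sum_{uv\in E}t_ut_v-\frac\sigma2\sum_{v\in V}t_v .$$

Its minimizers are the maximum independent sets of the graph. All the weights have polynomial size, so finding an optimal move is NP-hard. ∎
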